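# The Limits of Log-Determinant Bounds for Non-pointwise Langevin Dynamics: A Feedback-Communication Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic bounds for Langevin dynamics charge each step the log-determinant of a gradient covariance. For losses on $m$ of $n$ samples, Dong et al. (2024) display such a bound with the covariance over the mini-batch. Their proof uses a larger covariance, which also averages over the data given the iterate. We ask how much the empirical covariance alone can certify.

Let $\alpha=m/n<1$, and let $s$ bound the time-averaged empirical gradient variance in every direction, in units of the injected noise. For full-batch dynamics over long horizons, the worst-case information per step and coordinate is exactly the root $c$ of
$$2\sinh(c)\,\frac{\sinh((1-\alpha)c)}{\sinh(\alpha c)}=s .$$
The resulting binary KL generalization bound has the optimal rate as well. For unequal variances we find the exact rate as $\alpha\to0$. For batch size $b$ and a scalar parameter we find its leading term as $s\to\infty$. It follows that no constant inside the determinant turns the empirical log-determinant into a valid bound, unless $m=b=1$.

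## 1. Introduction

The generalization error of a noisy iterative algorithm can be bounded by adding up the information that its steps reveal about the data (Pensia et al., 2018; Negrea et al., 2019). Refinements of this approach charge each step a logarithmic function of a gradient covariance (Wang et al., 2021; Dong et al., 2023). Dong et al. (2024) extended it to pairwise, triplet and higher-order losses.

Which covariance is used matters. The *empirical* covariance measures how much the training tuples disagree at the current iterate, and it can be observed during training. The *posterior* covariance also includes the uncertainty of the full gradient given the iterate, and it cannot be read off a run. The proof of Dong et al. (2024) uses the second. One would like to improve their bound so that it needs only the first.

The obstacle is that the samples become dependent given the trajectory. Different tuples can then agree on a gradient that is still informative, and the empirical covariance does not register agreement. We quantify this effect by viewing the tuples as senders on a Gaussian channel whose feedback link is the iterate. Our contributions are as follows.

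- We prove an entropy inequality that bounds the information of full-batch dynamics by the empirical covariance, for every horizon and every $m<n$ (Theorems 3.2 and 3.3).
- We construct smooth bounded losses that attain this bound, and the associated generalization bound, over long horizons. The match is exact for all $m<n$ under an isotropic budget, and for any positive definite budget as $m/n\to0$ (Theorems 3.4 and 3.5).
- For mini-batches, we show that the empirical log-determinant is valid up to an outer factor $1+O(\sqrt{bm/n})$ as $bm/n\to0$. We find the exact outer factor needed in dimension one at large variance. It exceeds one unless $m=b=1$ (Theorems 4.1 and 4.2).

The examples are worst-case constructions. They are nonconvex, have no uniform smoothness constant, and end by memorizing most of the training data. Their role is to limit bounds that, like those of Dong et al., assume no such regularity.

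## 2. Preliminaries

Logarithms are natural. We write $h$ for differential entropy, $\mathrm{kl}(p\|q)$ for the binary KL divergence, and $\preceq$ for the semidefinite order. Throughout, $1\le m<n$ and $\alpha=m/n$.

### 2.1. Generalization Error

Let $Z=(Z_1,\dots,Z_n)\sim\mu^n$, and let $\ell:\mathbb R^d\times\mathcal Z^m\to[0,1]$ be differentiable in its first argument. Let $\mathsf P_n^m$ be the set of $m$-tuples of distinct indices, and let $\operatorname{avg}_u$ denote the average over it. For an output $W$, put
$$L_n=\mathbb E\operatorname{avg}_u\ell(W,Z_u),\qquad L=\mathbb E\,\ell(W,Z'),$$
where $Z'\sim\mu^m$ is independent of $W$. Theorem 3.3 of Dong et al. (2024), with $k=1$, states that $\mathrm{kl}(L_n\|L)\le\operatorname{avg}_uI(W;Z_u)$. With Lemma A.1 it gives
$$\mathrm{kl}(L_n\|L)\le\alpha\, I(W;Z).\tag{1}$$

### 2.2. Langevin Dynamics and Worst-case Rates

Stochastic gradient Langevin dynamics (SGLD) starts from $W_0$, independent of $Z$, and iterates
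$$W_t=W_{t-1}+\eta_tG_t+\sigma_tN_t,\qquad G_t=-\frac1b\sum_{u\in B_t}\nabla\ell(W_{t-1},Z_u).$$
The $N_t$ are independent standard Gaussian vectors. Each batch $B_t$ consists of $b$ fresh independent uniform elements of $\mathsf P_n^m$. We write $b=\infty$ for the full average, with $1/b=0$. The output is $W=W_T$, and gradients are assumed to have finite second moments.

Define the normalized gradients and their expected empirical covariance by
$$X_{t,u}=-\frac{\eta_t}{\sigma_t}\nabla\ell(W_{t-1},Z_u),\qquad U_t=\operatorname{avg}_uX_{t,u},$$
$$S_t=\mathbb E\operatorname{avg}_u(X_{t,u}-U_t)(X_{t,u}-U_t)^\top,\qquad \bar S=\frac1T\sum_{t=1}^TS_t.\tag{2}$$
The expected covariance of $\eta_tG_t/\sigma_t$ over the batch alone is $S_t/b$.

For fixed $n,m,d,b$ and a budget $S\succ0$, define
$$R_b^{\rm info}(S)=\limsup_{T\to\infty}\ \sup\frac{I(W_T;Z)}{T},\qquad R_b^{\rm gen}(S)=\limsup_{T\to\infty}\ \sup\frac{\mathrm{kl}(L_n\|L)}{\alpha T}.$$
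The suprema range over all data distributions, losses, initializations and schedules with $\bar S\preceq S$. By (1), $R_b^{\rm gen}\le R_b^{\rm info}$.

## 3. Full-batch Generalization Bounds

### 3.1. Bounds with the Empirical Covariance

We first recall the existing bound, in the form that its proof establishes.

**Theorem 3.1** (Theorem 3.12 in Dong et al., 2024). *With the covariance taken over both $Z$ and $B_t$,*
$$I(W_T;Z)\le\sum_{t=1}^T\frac12\log\det\Big(I_d+\frac{\eta_t^2}{\sigma_t^2}\,\mathbb E\operatorname{Cov}(G_t\mid W_{t-1})\Big).$$

The published statement writes $\operatorname{Cov}_{B_t}[G_t]$. This cannot be read as a covariance over the batch alone, which vanishes as $b\to\infty$. There is, however, a natural repair. At $t=1$, Hoeffding's (1948) variance bound for U-statistics shows that the missing term is at most $\frac{\alpha}{1-\alpha}S_1$. One might therefore hope for a constant $A=A(n,m,b)$ such that
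$$I(W_T;Z)\le\sum_{t=1}^T\frac12\log\det(I_d+A\,S_t).\tag{3}$$
Corollary 4.3 shows that such a constant exists only when $m=b=1$. The correct dependence involves a different function. On $\mathcal C=\{(a,c):0<a\le c\}\cup\{(0,0)\}$, let
$$\Gamma(a,c)=\frac{2\sinh(c)\sinh(c-a)}{\sinh a},\qquad\Gamma(0,0)=0 .$$

**Theorem 3.2.** *Let $X,U$ be square-integrable real random variables with $\mathbb E[X\mid U]=U$. Let $Y=U+N$, where $N$ is standard Gaussian and independent of $(X,U)$. Then $(I(X;Y),I(U;Y))\in\mathcal C$ and*
$$\mathbb E(X-U)^2\ge\Gamma\big(I(X;Y),I(U;Y)\big).$$

In our application, $X$ is the gradient of a random tuple and $U$ is the full gradient. The theorem says that an informative step with little disagreement must reveal much about a single tuple. Over the whole run, a single tuple accounts on average for at most a fraction $\alpha$ of the information. This leads to the definitions
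$$\Psi_\alpha(s_1,\dots,s_d)=\sup\Big\{\sum_jc_j:\ (a_j,c_j)\in\mathcal C,\ \Gamma(a_j,c_j)\le s_j,\ \sum_ja_j\le\alpha\sum_jc_j\Big\},$$
$$\gamma_\alpha(c)=\Gamma(\alpha c,c),\qquad\psi_\alpha=\gamma_\alpha^{-1}.$$
The inverse exists by Lemma A.2.

**Theorem 3.3.** *Let $b=\infty$, and let $s_1,\dots,s_d$ be the diagonal entries of $\bar S$ in any orthonormal basis. For every $T$,*
$$\frac{\mathrm{kl}(L_n\|L)}{\alpha}\le I(W_{0:T};Z)\le T\,\Psi_\alpha(s_1,\dots,s_d)\le Td\,\psi_\alpha\Big(\frac{\operatorname{tr}\bar S}{d}\Big).$$

Since $\psi_\alpha(s)\le\frac{\alpha s}{2(1-\alpha)}$, Pinsker's inequality yields
$$|L-L_n|\le\frac{m}{2n}\sqrt{\frac{\sum_t\operatorname{tr}S_t}{1-\alpha}} .$$
For $m=1$, bounds of this trace type are due to Feldman & Steinke (2018) and Negrea et al. (2019). Theorem 3.3 retains their behavior at small variance, covers every $m$, and grows only logarithmically at large variance.

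### 3.2. Matching Lower Bounds

Our main result shows that $\psi_\alpha$ cannot be lowered at any point.

**Theorem 3.4.** *For all $1\le m<n$, $d\ge1$ and $s>0$,*
$$R_\infty^{\rm gen}(sI_d)=R_\infty^{\rm info}(sI_d)=d\,\psi_\alpha(s).$$
*The rate is approached with finite data spaces, constant schedules, and $[0,1]$-valued losses that are infinitely differentiable in the parameter.*

For example, $\psi_{1/2}(s)=\operatorname{arsinh}(s/2)$. In general $\gamma_\alpha(c)\sim e^{2(1-\alpha)c}$ as $c\to\infty$, so
$$\psi_\alpha(s)=\frac{\log s}{2(1-\alpha)}+o(1)\qquad(s\to\infty).\tag{4}$$
This already rules out (3) for full batches. The discrepancy persists when $m\ll n$, and in that limit we can treat any spectrum.

**Theorem 3.5.** *Fix $x_1,\dots,x_d>0$ and let $S=\alpha^{-1}\operatorname{diag}(x_1,\dots,x_d)$. Along any sequence $(n,m)$ with $\alpha\to0$, both $R_\infty^{\rm gen}(S)$ and $R_\infty^{\rm info}(S)$ converge to*
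$$\Psi_0(x)=\max\Big\{\sum_jc_j:\ c_j\ge0,\ \sum_j\frac{2\sinh^2c_j}{x_j}\le\sum_jc_j\Big\}.$$

The first-step calculation would suggest $\frac12\sum_j\log(1+x_j)$ here. The true rate differs in two ways.

- For $d=1$, it equals $\frac12(\log x+\log\log x)+o(1)$ as $x\to\infty$.
- It is not additive over directions: $\Psi_0(x)>\sum_j\Psi_0(x_j)$ unless all $x_j$ are equal. Indeed, at the separate optima the constraint has partial derivatives $2c_j\coth c_j-1$. These are unequal, so the Lagrange condition fails.

The constructions build on the Fourier feedback code of Kramer (2002). For $m>1$, we use the fact that every $m$-tuple predicts the next transmitted signal equally well, and that the rescaled predictions average to exactly that signal.

## 4. Mini-batch Generalization Bounds

### 4.1. A Valid Log-Determinant Bound

An empirical log-determinant bound becomes valid once a factor is placed outside the logarithm.

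**Theorem 4.1.** *For every $b\in\mathbb N\cup\{\infty\}$, every $T$, and every integer $r$ with $m\le r<n$,*
$$I(W_{0:T};Z)\le\frac n{n-r}\sum_{t=1}^T\frac12\log\det\Big(I_d+\Big(\frac1b+\lambda_r\Big)S_t\Big),\qquad\lambda_r=\frac{m(n-r)}{r(n-m)}.$$

When $bm/n$ is small, take $r=\lceil\sqrt{bmn}\rceil$. We have $\lambda_r\le m/r$, and $\log(1+\beta x)\le\beta\log(1+x)$ for $\beta\ge1$. Therefore
$$I(W_{0:T};Z)\le\Big(1+O\big(\sqrt{bm/n}\big)\Big)\sum_{t=1}^T\frac12\log\det\Big(I_d+\frac{S_t}{b}\Big).$$
Thus the batch-only reading of Theorem 3.1 is asymptotically valid for small batches.

### 4.2. The Exact Leading Coefficient

The next theorem shows that the outer factor cannot be removed.

**Theorem 4.2.** *Let $d=1$, $1\le m<n$, $b\in\mathbb N$, and $q=1-\binom nm^{-b}$. Then*
$$\lim_{s\to\infty}\frac{R_b^{\rm gen}(s)}{\frac12\log s}=\lim_{s\to\infty}\frac{R_b^{\rm info}(s)}{\frac12\log s}=\frac{q}{1-\alpha}.$$

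In the example, the batches publish linear equations until any $m$ samples determine the other $n-m$. Every tuple then knows the whole data set. The tuples release it in one step by producing identical gradients, which have no empirical variance.

**Corollary 4.3.** *Fix $1\le m<n$ and $b\in\mathbb N\cup\{\infty\}$. If $m=b=1$, then (3) holds with $A=n/(n-1)$. In every other case, (3) fails for every finite $A$, and so does the generalization bound obtained by combining (3) with (1).*

## 5. Conclusion

We determined the best long-horizon rate that the empirical gradient covariance can certify for full-batch dynamics, under isotropic budgets and, as $m/n\to0$, under general ones. We also showed that the log-determinant with coefficient one is available only for pointwise losses with single-sample batches. Two exact rates are not determined here: unequal variances at fixed $m/n$, and finite batches at finite variance.

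## A. Prerequisite Definitions and Lemmas

**Lemma A.1** (Han's inequality). *If $Z_1,\dots,Z_n$ are independent, the average of $I(W;Z_J)$ over $r$-subsets $J$ is at most $\frac rnI(W;Z)$.*

*Proof.* The chain rule and independence give $I(W;Z_J)\le\sum_{i\in J}I(W;Z_i\mid Z_{<i})$. Average over $J$. ∎

**Lemma A.2.** *The function $\Gamma$ is convex on $\mathcal C$ and nonincreasing in $a$. The function $\gamma_\alpha$ is an increasing convex bijection of $[0,\infty)$, and $\gamma_\alpha(c)\ge2c(1-\alpha)/\alpha$.*

*Proof.* Monotonicity in $a$ is clear. For $a>0$,
$$\Gamma(a,c)=\sinh 2(c-a)+\frac{2\sinh^2(c-a)}{\tanh a}.$$
The map $(x,y)\mapsto x^2/y$ is convex, increasing in $x\ge0$ and decreasing in $y>0$. On $[0,\infty)$, $\sinh$ is convex and $\tanh$ is concave, so $\Gamma$ is convex for $a>0$. Convexity extends to the origin because $\Gamma\to0$ along each ray. Finally, $\gamma_\alpha$ is convex with $\gamma_\alpha(0)=0$ and $\gamma_\alpha'(0)=2(1-\alpha)/\alpha$. ∎

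The next lemma is a standard eigenvalue bound for inclusion matrices.

**Lemma A.3.** *Let $f$ be a real function on the $m$-subsets of $[n]$, and let $f_J$ be its average over the $m$-subsets of a uniform $r$-subset $J$. Then $\operatorname{Var}f_J\le\lambda_r\operatorname{Var}f$.*

*Proof.* Let $P_k$ map functions on $k$-subsets to functions on $(k+1)$-subsets by summation. Counting gives $P_k^\top P_k=P_{k-1}P_{k-1}^\top+(n-2k)I$. These maps and their transposes preserve the property of summing to zero, and $P_0^\top$ annihilates such functions. By induction, $\|P_kf\|^2\le k(n-k-1)\|f\|^2$ when $f$ sums to zero. Averaging from level $k$ to level $k+1$ therefore multiplies the variance by at most $\frac{k(n-k-1)}{(k+1)(n-k)}$. The product over $m\le k<r$ is $\lambda_r$. ∎

All our lower bounds are first constructed as communication protocols.

**Definition A.4.** A *protocol* with $T$ rounds consists of a finite set $\mathcal Z$ with uniform law $\mu$, bounded signals $x_t(y_{<t},z_{1:m})\in\mathbb R^d$, and a list $\mathcal D(y_{1:T})\subseteq\mathcal Z$. At almost every $y$, the signals are continuous and the list is locally constant. The outputs are
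$$Y_t=\operatorname{avg}_{u\in B_t}x_t(Y_{<t},Z_u)+N_t .$$
The *cost* is the matrix $\bar S$ of (2), computed from the signals. The protocol has *gain* $\kappa\ge0$ and *error* $\varepsilon$ if $\mu(\mathcal D(y))\le e^{-\kappa}$ for all $y$, and $\mathcal D(Y)$ contains all $n$ samples with probability at least $1-\varepsilon$.

**Lemma A.5.** *If a $T$-round protocol has cost $\prec S$, gain $\kappa$ and error $\varepsilon\in(0,\frac12)$, then*
$$R_b^{\rm gen}(S)\ge\frac{n\kappa'}{T},\qquad\kappa'=(1-2\varepsilon)\kappa-\log2 .$$
*The instances used have finite data spaces, constant schedules and smooth losses in $[0,1]$.*

*Proof.* We may assume $\kappa'>0$.

**Repetition.** Run $k\ge2$ independent copies on $\mathcal Z^k$, letting the copies take turns, and append one round with zero signal. There are $T'=kT+1$ rounds, and the cost is still $\prec S$. The signal in round $t+1$ now depends only on $Y_{\le t-1}$.

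Put a point of $\mathcal Z^k$ on the combined list if at least $(1-2\varepsilon)k$ of its components lie on their own lists. This list has measure at most $e^{-k\kappa'}$. By the law of large numbers, it contains all samples with probability $1-\varepsilon_k$, where $\varepsilon_k\to0$.

Let $\ell^*(y_{<T'},z_{1:m})$ equal $0$ if all $m$ points are on the list, and $1$ otherwise. Its risks satisfy
$$L_n\le\varepsilon_k,\qquad 1-L\le e^{-mk\kappa'}.\tag{5}$$

**The loss.** Fix $k$, let $D\ge1$ bound the norms of the signals, and let $M$ be a large integer. Divide $[-M,M]^d$ into cubes of side $1/M$, and write $\hat y$ for the center of the cube containing $y$.

A *history* is a sequence $\pi=(\hat y_0,\dots,\hat y_{t-1})$ of centers, of length $|\pi|=t\le T'$. For $t<T'$, let $x_\pi(z)$ be the signal of round $t+1$ evaluated at $\hat y_1,\dots,\hat y_{t-1}$. For $t=T'$, let $\ell_\pi^*(z)$ be the corresponding value of $\ell^*$.

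Choose points $p_\pi$ such that the boxes $p_\pi+[-2M,2M]^d$ are disjoint. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Set $\chi_\pi(v)=\chi((v-p_\pi)/M)$.

For $|\pi|<T'$, choose a smooth $\phi_\pi:\mathbb R^d\to[0,1]$ with
$$\nabla\phi_\pi(p_\pi+y)=p_\pi+y-p_{(\pi,\hat y)}\tag{6}$$
for all $y\in(-M,M)^d$ outside a set of measure at most $1/M$. Such a function exists. The fractional part of $\frac12\|p_\pi+y-p_{(\pi,\hat y)}\|^2$ has this gradient off a closed null set, and we multiply it by a smooth cutoff that vanishes near that set and outside the box.

Put $\Lambda=8D\sqrt d\,M$, $\eta_t=1$ and $\sigma_t=\sigma=\Lambda^{-1/2}$. Define
$$\ell(\sigma v,z)=\sum_{|\pi|<T'}\chi_\pi(v)\Big[\frac12+\frac{\phi_\pi(v)-\langle x_\pi(z),v-p_\pi\rangle}{\Lambda}\Big]+\sum_{|\pi|=T'}\chi_\pi(v)\,\ell^*_\pi(z).$$
This loss is smooth and takes values in $[0,1]$. Its normalized gradient is $-\Lambda\nabla_v[\ell(\sigma v,z)]$. The part of this gradient that depends on $z$ is bounded uniformly in $M$, because $\|\nabla\chi_\pi\|=O(1/M)$. Hence the empirical covariances are bounded uniformly in $M$.

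**The dynamics.** Let $V_t=W_t/\sigma$, and initialize $V_0=p_\emptyset+N_0$ with $N_0$ standard Gaussian. If $V_t=p_\pi+y$ and $y$ satisfies (6), then
$$V_{t+1}=p_{(\pi,\hat y)}+\operatorname{avg}_{u\in B_{t+1}}x_\pi(Z_u)+N_{t+1}.$$
The new offset from $p_{(\pi,\hat y)}$ has conditional density at most $1$ and norm at most $D+\|N_{t+1}\|$. So, with probability tending to one as $M\to\infty$, this recursion holds at every step and the final loss equals $\ell_\pi^*$.

Couple the dynamics to the protocol through the same data, batches and noise. The protocol's outputs have a density, so they are almost surely continuity points of the signals and the list. By induction on $t$, the offsets, the signals and the final losses converge in probability to those of the protocol. Bounded convergence then gives convergence of $\bar S$, $L_n$ and $L$.

Finally, $\mathrm{kl}(p\|q)\ge(1-p)\log\frac1{1-q}-\log2$. By (5), for large $M$ we have $\bar S\preceq S$ and $\mathrm{kl}(L_n\|L)\ge(1-\varepsilon_k)mk\kappa'-1$. Divide by $\alpha T'$ and let $k\to\infty$. ∎

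## B. Omitted Proofs in Section 3

### B.1. Proof of Theorem 3.2

Write $a=I(X;Y)$, $c=I(U;Y)<\infty$ and $s=\mathbb E(X-U)^2$. Data processing gives $a\le c$. If $a=0$, then $\operatorname{Var}U=\operatorname{Cov}(X,Y)=0$, so $c=0$. Thus $(a,c)\in\mathcal C$. The inequality is trivial when $a=c$, so assume $0<a<c$.

**Transport to a Gaussian.** Let $\Phi,\varphi$ be the standard Gaussian distribution function and density, and let $F,p$ be those of $Y$. Put $\tau=\Phi^{-1}\circ F$, so that $\tau(Y)$ is standard Gaussian. The function $\varphi\circ\Phi^{-1}$ is concave, so
$$p(y)=\mathbb E\,\varphi(y-U)\le\varphi\big(\Phi^{-1}(\mathbb E\,\Phi(y-U))\big)=\varphi(\tau(y)).$$
Hence $\tau'=p/\varphi(\tau)\in(0,1]$. The variable $\zeta=-\log\tau'(Y)$ is therefore nonnegative, and $\mathbb E\zeta=h(Y)-h(N)=c$.

**Two estimates of a second moment.** Put
$$\lambda=\frac{\sinh(c-a)}{\sinh a},\qquad\beta=\frac{\sinh c}{\sinh a},\qquad\Delta=Y+\lambda\tau(Y)-X .$$
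The hyperbolic addition formulas give
$$\beta=e^{c-a}(1+\lambda e^{-c}),\qquad\beta^2=1+\lambda^2+2\lambda\cosh c\ge(1+\lambda)^2.\tag{7}$$
The variable $U-X$ is orthogonal to every square-integrable function of $(U,N)$. Gaussian integration by parts gives $\mathbb E[N\tau(Y)]=\mathbb E\tau'(Y)$. Therefore
$$\mathbb E\Delta^2=s+\mathbb E(N+\lambda\tau(Y))^2=s+1+\lambda^2+2\lambda\,\mathbb Ee^{-\zeta}.\tag{8}$$
On the other hand, $y\mapsto y+\lambda\tau(y)$ is an increasing diffeomorphism, so
$$h(\Delta\mid X)=h(N)+c-a+\mathbb E\log(1+\lambda e^{-\zeta}).$$
The Gaussian maximum-entropy bound, the first identity in (7), and $e^x\ge1+x$ now give
$$\mathbb E\Delta^2\ge e^{2h(\Delta\mid X)-2h(N)}\ge\beta^2+2\beta^2\big[\mathbb E\log(1+\lambda e^{-\zeta})-\log(1+\lambda e^{-c})\big].\tag{9}$$

**Convexity.** Let $g(x)=\beta^2\log(1+\lambda e^{-x})-\lambda e^{-x}$. Combining (8) and (9),
$$s\ge\beta^2-1-\lambda^2-2\lambda e^{-c}+2\big[\mathbb Eg(\zeta)-g(c)\big].$$
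For $x\ge0$, put $y=\lambda e^{-x}\le\lambda$. Then $g''(x)=y\big(\beta^2/(1+y)^2-1\big)\ge0$ by (7), so the bracket is nonnegative by Jensen's inequality. By (7) again, the remaining terms equal $2\lambda\sinh c=\Gamma(a,c)$. ∎

### B.2. Proof of Theorem 3.3

The first inequality follows from (1). Work in the given basis and set $Y_t=(W_t-W_{t-1})/\sigma_t=U_t+N_t$. Reveal the scalars $Y_{t,j}$ in lexicographic order. Let $H_{t,j}$ consist of $W_0$ and all earlier scalars.

Draw $u$ uniformly from $\mathsf P_n^m$, independently of everything else, and let $X_{t,j}$ be coordinate $j$ of $X_{t,u}$. Define
$$a_{t,j}=I(X_{t,j};Y_{t,j}\mid H_{t,j}),\qquad c_{t,j}=I(U_{t,j};Y_{t,j}\mid H_{t,j})=I(Z;Y_{t,j}\mid H_{t,j}).$$
By the chain rule, $\sum_{t,j}c_{t,j}=I(W_{0:T};Z)$. Given $H_{t,j}$, the variable $X_{t,j}$ is a function of $(u,Z_u)$. The chain rule and Lemma A.1 therefore give
$$\sum_{t,j}a_{t,j}\le I(W_{0:T};u,Z_u)=I(W_{0:T};Z_u\mid u)\le\alpha\sum_{t,j}c_{t,j}.$$

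Since $\mathbb E[X_{t,j}\mid Z,H_{t,j}]=U_{t,j}$, Theorem 3.2 applies conditionally on almost every value of $H_{t,j}$. Average over these values and over $t$. By convexity, the time averages $a_j,c_j$ satisfy $\Gamma(a_j,c_j)\le s_j$. They are thus feasible for $\Psi_\alpha$, which proves the second inequality.

For the third, take any feasible point and let $\bar a,\bar c$ be its averages over $j$. Since $\bar a\le\alpha\bar c$, Lemma A.2 gives $\gamma_\alpha(\bar c)\le\Gamma(\bar a,\bar c)\le\operatorname{tr}\bar S/d$. ∎

### B.3. Linear Feedback Schemes

In a *linear scheme*, the samples have known labels $i\in\mathbb Z_n$, and each holds $k$ complex messages. The messages are independent, with $\mathbb E\xi=\mathbb E\xi^2=0$ and $\mathbb E|\xi|^2=1$. In each round, tuple $u$ sends $X_u\in\mathbb C^d$, a complex-linear function of its messages and the past outputs. The output is $U=\operatorname{avg}_uX_u$ plus circular Gaussian noise of unit variance per coordinate. The cost of the round is $\operatorname{Re}\mathbb E\operatorname{avg}_u(X_u-U)(X_u-U)^*$.

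**Lemma B.1.** *Suppose that a linear scheme has uniformly bounded $\mathbb E\|X_u\|^2$, and cost $\preceq S'$ in all but finitely many rounds. Suppose that after $t$ rounds every message has a linear estimate with mean-square error $O(\rho^{-t})$, where $\rho>1$. Then $R_\infty^{\rm gen}(S)\ge\frac{kn}2\log\rho$ for all $S\succ S'$.*

*Proof.* We convert $T$ rounds of the scheme into a protocol. Each complex round becomes two real rounds, with signals $\sqrt2\operatorname{Re}X_u$ and $\sqrt2\operatorname{Im}X_u$. Both have the cost defined above, because all second moments without a conjugate vanish.

Let each message be uniform on a centered $M\times M$ square grid of unit variance, where $M=\lfloor(\rho^T/T)^{1/2}\rfloor$. The grid spacing is at least $1/M$. Give each sample an independent uniform tag $\tau_i\in[Q]$, with $Q$ large and fixed.

**Labels.** In a preliminary round, tuple $u$ sends $\frac{n\log T}m\sum_{i\in u}(n+1)^{\tau_i}$ in the first coordinate. Dividing the output by $\log T$ and rounding reveals the multiset of tags, except with probability at most $2e^{-(\log T)^2/8}=o(T^{-2})$. This round costs $O(\log^2T)$.

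If the result is a set of $n$ distinct tags, label each sample by the rank of its tag and run the scheme. Otherwise, send zero from then on and output the empty list. A tuple whose tags are inconsistent with the result also sends zero.

**Boundedness.** Clip every coordinate of the later signals to $[-T,T]$. In the unclipped scheme, each coordinate is a linear combination of independent centered variables of kurtosis at most $3$. Its fourth moment is therefore uniformly bounded, and the probability that any coordinate exceeds $T$ in absolute value is $O(T^{-3})$. Clipping and misread tags thus add $o(1)$ to the cost of each round. For large $T$, the protocol has cost $\prec S$.

**The list.** Round the estimates to the grid, and list all points whose message vector is one of the $n$ decoded vectors. By Chebyshev's inequality, decoding in the unclipped scheme fails with probability $O(M^2\rho^{-T})=O(1/T)$. Tags collide with probability at most $n^2/Q$.

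For large $T$, the protocol thus has $2T+1$ rounds, error $2n^2/Q$, and gain $\log(M^{2k}/n)=kT\log\rho-O(\log T)$. Apply Lemma A.5, let $T\to\infty$, and then let $Q\to\infty$. ∎

**Fourier probing.** Both schemes below use the following operation. Let $\omega$ be a primitive $n$th root of unity and $f_l=n^{-1/2}(\omega^{il})_{i\in\mathbb Z_n}$. For a message vector $\xi\in\mathbb C^n$, maintain an estimate $\hat\xi$ computed from the outputs, initially zero. Tuple $u$ knows its coordinates $e_u$ of the error $e=\xi-\hat\xi$.

Suppose that $K=\mathbb Eee^*=\sum_l\nu_lf_lf_l^*$. To *probe mode $l$ at power $V$*, use signals with average
$$U=g\,f_l^*e,\qquad g^2\nu_l=V,$$
and add $\frac{g\nu_l}{1+V}Yf_l$ to $\hat\xi$, where $Y=U+N$ is the output. Then $f_l^*e$ becomes $(f_l^*e-g\nu_lN)/(1+V)$. So $\nu_l$ is divided by $1+V$, while the other modes remain unchanged and uncorrelated with it.

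One valid choice is the *plain signal*
$$X_u=\frac1m\sum_{i\in u}g\,n\,\overline{f_{l,i}}\,e_i.\tag{10}$$
Finitely many plain rounds set the $\nu_l$ to any prescribed values in $(0,1]$.

### B.4. Proof of Theorem 3.4

The upper bound is Theorem 3.3. For the lower bound, first take $d=1$. Fix $0<c<\psi_\alpha(s)$, and set $V=e^{2c}-1$ and $\rho=e^{2c/n}$.

Initialize $\nu_l=\rho^{-l}$ for $0\le l<n$. In round $t=0,1,\dots$, probe mode $t\bmod n$ at power $V$. Since $1+V=\rho^n$, before round $t$ mode $(t+l)\bmod n$ has variance $\rho^{-t-l}$ for $0\le l<n$. All errors therefore have variance $O(\rho^{-t})$. It remains to implement the probes at low cost.

Fix a round. Let $f$ be the probed mode, $\nu$ its variance, and $K,K'$ the covariances before and after the round. With $\Omega=\operatorname{diag}(\omega^i)$, there are two expressions for $K'$:
$$K'=\rho^{-1}\Omega K\Omega^*,\qquad K'=K-\frac{V}{1+V}\,\nu ff^* .$$
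For a tuple $u$, let $K_u$ be the principal submatrix and $f_u$ the subvector. Computing $\det K'_u/\det K_u$ from each expression gives
$$\rho^{-m}=1-\frac V{1+V}\,\nu f_u^*K_u^{-1}f_u .$$
Consequently, for every $u$,
$$\nu f_u^*K_u^{-1}f_u=\theta:=\frac{1-e^{-2\alpha c}}{1-e^{-2c}}.\tag{11}$$

Let tuple $u$ send
$$X_u=\frac{g\nu}{\theta}\,f_u^*K_u^{-1}e_u .$$
To compute the average signal, pad each $K_u^{-1}$ with zeros to size $n\times n$, and let $P$ be the average of these matrices. The matrix $K$ is circulant and $\mathsf P_n^m$ is invariant under cyclic shifts, so $P$ is circulant and Hermitian. Hence $f^*P=(f^*Pf)f^*=(\theta/\nu)f^*$ by (11). It follows that $\operatorname{avg}_uX_u=gf^*e$, as the probe requires.

By (11), $\mathbb E|X_u|^2=V/\theta$, while $\mathbb E|U|^2=V$. The cost of the round is therefore
$$\frac V\theta-V=(e^{2c}-1)\,\frac{e^{-2\alpha c}-e^{-2c}}{1-e^{-2\alpha c}}=\gamma_\alpha(c)<s .$$

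For general $d$, give each sample $d$ messages and run an independent copy in each coordinate. The cost is $\gamma_\alpha(c)I_d$. Lemma B.1 gives $R_\infty^{\rm gen}(sI_d)\ge\frac{dn}2\log\rho=dc$. Let $c\uparrow\psi_\alpha(s)$. ∎

### B.5. Proof of Theorem 3.5

**Upper bound.** Let $(a_j,c_j)_j$ be feasible for $\Psi_\alpha(x/\alpha)$, with $\alpha\le\frac12$. The last inequality of Theorem 3.3 and Lemma A.2 give $\sum_jc_j\le\sum_jx_j$. For $a>0$,
$$\Gamma(a,c)=2\sinh^2c\,\coth a-\sinh2c\ge\frac{2\sinh^2c}a-\sinh2c .$$
Solving for $a_j$ and using $\sum_ja_j\le\alpha\sum_jc_j$, we obtain
$$\sum_j\frac{2\sinh^2c_j}{x_j+\alpha\sinh2c_j}\le\sum_jc_j .$$
The $c_j$ are bounded, and every limit point as $\alpha\to0$ is feasible for $\Psi_0(x)$. Theorem 3.3 now gives $\limsup R_\infty^{\rm info}(S)\le\Psi_0(x)$.

**Lower bound.** Take $c_j>0$ that satisfy the constraint of $\Psi_0$ strictly. Shrinking and perturbing a maximizer shows that $C=\sum_jc_j$ can be arbitrarily close to $\Psi_0(x)$.

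Note that $n\to\infty$. Let $\rho=e^{2C/n}$, and use one message per sample. Split the $n$ modes into $d$ groups of sizes $n_j$, with $n_j/n\to c_j/C$. Put $V_j=\rho^{n_j}-1$.

Initialize the variances in group $j$ to $\delta(V_j/x_j)\rho^{-l}$ for $0\le l<n_j$, with $\delta>0$ small enough that all are at most $1$. In each round, coordinate $j$ probes the largest-variance mode of group $j$ at power $V_j$, using (10). Each round divides the multiset of variances in every group by $\rho$.

In round $t$, the probed mode of group $j$ thus has variance $\delta\rho^{-t}V_j/x_j$. Each error coordinate has variance $\frac1n\sum_l\nu_l=\delta\rho^{-t}\vartheta_n$, where
$$\vartheta_n=\sum_j\frac{V_j(1-\rho^{-n_j})}{x_j\,n(1-\rho^{-1})}\ \longrightarrow\ \frac1C\sum_j\frac{2\sinh^2c_j}{x_j}<1 .$$

Let $v_i\in\mathbb C^d$ collect the summands $gn\overline{f_{l,i}}e_i$ of (10) over the $d$ coordinates. The probed modes are orthonormal, so
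$$\frac1n\sum_i\mathbb Ev_iv_i^*=n\,\vartheta_n\operatorname{diag}(x).$$
The signal of a random tuple is the mean of $m$ of the $v_i$, sampled without replacement. Its cost is therefore at most $1/m$ times this matrix, which is $\vartheta_nS$. For large $n$, Lemma B.1 gives $R_\infty^{\rm gen}(S)\ge\frac n2\log\rho=C$. ∎

## C. Omitted Proofs in Section 4

### C.1. Proof of Theorem 4.1

Let $B=(B_1,\dots,B_T)$, and let $J$ be an independent uniform $r$-subset of $[n]$. Since $B$ is independent of $Z$, we have $I(W_{0:T};Z)\le I(W_{0:T};Z\mid B)$. Write $\hat U_t=\eta_tG_t/\sigma_t$ and $Y_t=\hat U_t+N_t$. Lemma A.1, applied given $B$, and the chain rule yield
$$\Big(1-\frac rn\Big)I(W_{0:T};Z\mid B)\le I(W_{0:T};Z\mid Z_J,J,B)=\sum_tI(Y_t;Z\mid W_{<t},Z_J,J,B).\tag{12}$$

Let $U_{t,J}$ be the average of $X_{t,u}$ over the tuples inside $J$. It is determined by the conditioning variables in the $t$th term. By the maximum-entropy bound, that term is at most
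$$\tfrac12\log\det\big(I_d+\mathbb E(\hat U_t-U_{t,J})(\hat U_t-U_{t,J})^\top\big).$$
Given $(Z,W_{t-1})$, the vectors $\hat U_t$ and $U_{t,J}$ are independent with common mean $U_t$. The expected conditional covariance of the first is $S_t/b$. For the second, average $X_{t,u}$ over the orderings of $u$, which cannot increase variance, and apply Lemma A.3 in each direction. Its expected conditional covariance is then $\preceq\lambda_rS_t$. ∎

### C.2. Proof of Theorem 4.2

**Upper bound.** Take $r=m$ in (12). With probability $1-q$, every tuple of $B_t$ is an ordering of $J$. On that event, $\hat U_t$ is determined by the conditioning variables and the step contributes no information. Since $\lambda_m=1$, we have $\mathbb E(\hat U_t-U_{t,J})^2\le2S_t$. Applying the maximum-entropy bound on the complementary event, and then Jensen's inequality, gives
$$I(W_{0:T};Z)\le\frac{q}{1-\alpha}\cdot\frac T2\log\Big(1+\frac{2\bar S}q\Big).$$

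**The protocol.** Fix a small $\delta>0$, an integer $Q\ge n^2/\delta$, and a large integer $k$. Let $T=\lceil(1+\delta)(n-m)k/q\rceil$. Let $p>bm$ be a prime, which tends to infinity with the other parameters fixed.

A sample is a uniform pair $(\tau,\xi)\in[Q]\times\mathbb F_p^k$. Fix vectors $w_{t,\tau}\in\mathbb F_p^k$, to be chosen below. Representing inner products in $\{0,\dots,p-1\}$, set
$$v_t(\tau,\xi)=\langle w_{t,\tau},\xi\rangle+bmp\,(bm+1)^\tau .$$
In round $t\le T$, tuple $u$ sends $b\log p\sum_{i\in u}v_t(Z_i)$.

Dividing the output by $\log p$ and rounding recovers the sum of $v_t$ over the $bm$ batch entries, except with probability at most $2e^{-(\log p)^2/8}$. The inner products sum to less than $bmp$. The result therefore reveals the multiplicity of every tag in the batch, together with
$$\sum_i\beta_{t,i}\langle w_{t,\tau_i},\xi_i\rangle\pmod p,\tag{13}$$
where $\beta_{t,i}<p$ is the multiplicity of index $i$ in $B_t$.

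Call the transcript *complete* if exactly $n$ tags have appeared and, for every $m$ of them, the system (13) has full column rank in the messages of the other $n-m$. If the transcript is complete and correctly rounded, every tuple can compute all $n$ messages.

In one final round, each tuple sends $\log p$ times the integer in $[0,p^{nk})$ that encodes these messages in tag order. It sends zero if the transcript is incomplete or inconsistent with its own data. The list consists of all points whose message is one of the $n$ decoded from this last output. The gain is $k\log p-\log n$.

**Cost.** Each of the first $T$ rounds costs $O(p^2\log^2p)$. In the final round, all tuples agree unless a rounding error has occurred. That round therefore costs at most $2Te^{-(\log p)^2/8}p^{2nk}\log^2p=o(1)$.

**Error.** The tags are distinct with probability at least $1-\delta$.

Let $q(j)$ be the probability that a batch meets a fixed set of $j$ indices. The increment $q(j+1)-q(j)$ is the probability that the batch contains a given index and avoids $j$ others, so it is nonincreasing in $j$. Since $q(0)=0$ and $q(n-m)=q$, we get $q(j)\ge jq/(n-m)$ for $j\le n-m$. For large $k$, the law of large numbers shows that, with probability at least $1-\delta$, every set of $j\le n-m$ indices meets at least $jk$ batches.

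Assume both events. In particular, every tag appears. Fix an $m$-set $J$. By Hall's theorem, the $(n-m)k$ message coordinates outside $J$ can be matched to distinct rounds whose batches contain their indices.

Consider the square minor of (13) on these rounds and coordinates. Its nonzero entries are nonzero multiples of distinct coordinates of the $w_{t,\tau}$, and the matching supplies a nonvanishing monomial. So the minor is a nonzero polynomial of degree at most $nk$. For uniform random $w_{t,\tau}$, the Schwartz–Zippel lemma shows that it vanishes with probability at most $nk/p$. A union bound over $J$ and over rounding errors shows that, for large $p$, some fixed choice of the $w_{t,\tau}$ gives error $3\delta$.

**Rate.** For large $s$, Bertrand's postulate provides a prime $p$ with protocol cost below $s$ and $\log p\sim\frac12\log s$. Lemma A.5 gives
$$\liminf_{s\to\infty}\frac{R_b^{\rm gen}(s)}{\frac12\log s}\ge(1-6\delta)\frac{nk}{T+1}.$$
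Letting $k\to\infty$ and then $\delta\to0$ gives $nq/(n-m)=q/(1-\alpha)$. ∎

### C.3. Proof of Corollary 4.3

By concavity of the logarithm, either of the proposed bounds would imply $R_b^{\rm gen}(s)\le\frac12\log(1+As)$ for $d=1$. For $b=\infty$, this contradicts Theorem 3.4 and (4). For finite $b$ with $(m,b)\ne(1,1)$, we have $\binom nm^b\ge n^b>n/m$. Hence $q>1-\alpha$, which contradicts Theorem 4.2.

Now let $m=b=1$ and $F_t=(W_{<t},B_{<t})$. Each past step contributes a likelihood factor that involves only one sample. The samples are therefore independent given $F_t$, and so
$$S_t\succeq\Big(1-\frac1n\Big)\,\mathbb E\,\frac1n\sum_i\operatorname{Cov}(X_{t,i}\mid F_t).$$
The chain rule gives $I(W_{0:T};Z)\le\sum_tI(Y_t;Z\mid F_t,B_t)$. The maximum-entropy bound and concavity of $\log\det$ then yield (3) with $A=n/(n-1)$. ∎

## D. Additional Related Works

**Feedback capacity.** The closest earlier results concern the Gaussian multiple-access channel with feedback. Ozarow (1984) solved the two-sender case, Kramer (2002) introduced Fourier probing, and Sula et al. (2020) proved that it attains the symmetric sum capacity. For $m=1$, the scheme in Appendix B.4 is Kramer's. The case $d=1$ of Theorem 3.5 corresponds to the many-sender limit studied by Kramer (2021). Our use of Lemma A.1 follows the dependence-balance idea of Hekstra & Willems (1989), and Theorem 4.1 is akin to the doubling bound of Thomas (1987).

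Those capacity converses assume one message per sender and constrain total power. Here the senders are overlapping tuples, and only their disagreement is constrained, so a common signal of any power is free. Theorem 3.2 supplies the converse for this setting, and identity (11) supplies the matching signals. The use of monotone transport in entropy inequalities follows Rioul (2017).

**Omniscience and simulation.** The example in Appendix C.2 adapts communication for omniscience (Csiszár & Narayan, 2004) and coded data exchange (El Rouayheb et al., 2010) to random batches. Simulating query algorithms by gradient steps is also a known technique (Abbe et al., 2021). Lemma A.5 gives a version that preserves the empirical covariance and uses one smooth bounded loss for both training and evaluation.

**Generalization.** Haghifam et al. (2023) exhibit convex problems that generalize although information bounds remain large. Our examples address a different question, since their generalization error matches the information bound. Futami & Fujisawa (2026) extend supersample bounds to set-input objectives, which is complementary to the trajectory analysis here.
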